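# On Decentralized Detection with Information Sharing among Correlated Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sharing messages among sensors is known not to improve the error exponent when the observations are conditionally independent and identically distributed. We study dependent observations. Each sensor observes a vector and sends $b$ bits. The observations are jointly Gaussian under either hypothesis, with arbitrary covariance matrices whose eigenvalues lie in $[1,\kappa]$. We determine the optimal Neyman-Pearson and Bayesian error exponents under unrestricted feedback, up to factors that depend only on $\kappa$ and the false alarm level. They are attained, up to such factors, by a daisy chain in which a suitably chosen half of the sensors broadcast once to the other half. For binary messages we similarly determine the exponents of the star architecture. With $d$-dimensional observations and fixed $b$, the largest gain from sharing is of order $d$. When $d$ grows with the number of sensors, the error probability can decay exponentially in the daisy chain while remaining bounded away from zero in the star.

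## I. INTRODUCTION

We consider sensors that send short messages to a fusion center, which decides between two hypotheses. Kreidl, Tsitsiklis, and Zoumpoulis [1] asked whether performance improves significantly when some sensors hear the messages of others. They introduced the daisy chain, in which the second half of the sensors hear the first half. For conditionally independent and identically distributed (i.i.d.) observations, they proved that its Neyman-Pearson exponent equals that of the star.

Under independence, a message tells the other sensors nothing about their own observations beyond what it says about the hypothesis. We take up the same question for correlated Gaussian observations, together with a second one: when sharing does help, how elaborate must the architecture be?

### A. Background and Related Literature

The star architecture was introduced in [2], and its optimal exponent for i.i.d. observations was found in [3]. The absence of a gain from feedback was established for the daisy chain in [1], and for two-message and sequential architectures in [4], [5]. Reference [6] gives a nonasymptotic counterpart for sequential architectures.

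Much less is known under dependence. The design problem is NP-hard [7], and threshold rules can be suboptimal even for two Gaussian sensors [8]. Error exponents without sharing have been studied for particular transmission schemes [9] and for fine quantization [10]. Reference [11] uses hidden variables that restore conditional independence, a device that we also use.

The result closest to our converse is due to Hadar, Liu, Polyanskiy, and Shayevitz [12]. Two parties observe the two components of i.i.d. pairs whose correlation is either $0$ or $\rho$. Any $b$-bit conversation then has divergence $O(\rho^2b)$, and one-way communication attains this order; see also [13]. Their proof tensorizes over the independent pairs. A general covariance matrix, divided among many sensors with individual bit budgets, has no such decomposition. The example in Section IV is related to distributed Gaussian mean testing [14], [15].

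Our converse uses the stochastic representation of entropy and the method of coupling its drifts, as developed by Lehec [16] and by Eldan and Mikulincer [17]. Lemma III.4 below is related in spirit to the improvement of reverse hypercontractivity under symmetry in [18].

### B. Overview

Let $R_o$ be the difference of the two covariance matrices, with the blocks belonging to individual sensors set to zero. Let $\Pi$ range over projections that retain at most $b$ directions at each sensor. Up to constants, and apart from a purely local term, the negative logarithm of the optimal error probability is as follows.

| Architecture | Contribution of the correlations |
|---|---|
| Centralized | $\Vert R_o\Vert_F^2$ |
| Daisy chain, or unrestricted feedback | $\max_\Pi\Vert R_o\Pi\Vert_F^2$ |
| Star, with $b=1$ | $\max_\Pi\Vert \Pi R_o\Pi\Vert_F^2$ |

In the star, a correlation must survive compression at both of its ends. One broadcast removes the compression at one end, and further interaction does not remove it at the other. The constants depend on the bound $\kappa$ on the covariance eigenvalues. They do not depend on the number of sensors, the dimensions, or $b$.

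Section II formulates the problem. Section III states and proves the main results. Section IV determines how large the gain from sharing can be, and Section V discusses open problems.

## II. PROBLEM FORMULATION

### A. Probabilistic Assumptions

There are $n\ge2$ sensors. Sensor $i$ observes $X_i\in\mathbb R^{d_i}$. Under hypothesis $H_k$, $k=0,1$, the vector $X=(X_1,\dots,X_n)$ has law $\mathbf P_k=\mathcal N(km,\Sigma_k)$.

**Assumption II.1.** *We have $I\preceq\Sigma_k\preceq\kappa I$ for $k=0,1$.*

The assumption need only hold after each sensor applies an invertible affine map to its own observation. No stationarity, sparsity, or Markov property is required. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $R=\Sigma_1-\Sigma_0$, with blocks $R_{ij}$ of size $d_i\times d_j$. Let $R_o$ be $R$ with its diagonal blocks set to zero. Define

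$$\Lambda=|m|^2+\sum_i\|R_{ii}\|_F^2,\qquad \Psi_b=\max_\Pi\|R_o\Pi\|_F^2,\qquad \Theta_b=\max_\Pi\|\Pi R_o\Pi\|_F^2 .$$

The maxima are over block diagonal orthogonal projections whose blocks have rank at most $b$. Thus $\Psi_b$ is the sum, over $i$, of the $b$ largest eigenvalues of $\sum_{j\ne i}R_{ij}R_{ji}$.

### B. The Star and Daisy Chain Architectures

In the star, each sensor sends a $b$-bit function of its observation. In the daisy chain, the designer selects $\lfloor n/2\rfloor$ sensors as the first stage, and these act as in the star. Each remaining sensor sends a $b$-bit function of its observation and of all first-stage messages. In both cases, the fusion center sees all messages and makes the decision.

### C. Unrestricted Feedback

Here the sensors broadcast one bit at a time. The preceding bits determine who speaks next, and each bit is a function of the speaker's observation and the preceding bits. No sensor sends more than $b$ bits in total. The fusion center sees the transcript $T$. This architecture includes the two above, every acyclic pattern of sharing, and the two-message architecture of [1, Sec. IV].

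The observations that produce a given transcript form a rectangle $F_1\times\dots\times F_n$. We allow randomization in all architectures. Our divergence bounds hold for each value of the random seeds, so it suffices to prove them for deterministic strategies.

### D. Performance Measures and Standard Facts

The *total error* of a strategy is the sum of its false alarm and missed detection probabilities. Let $D_T=D(\mathbf P_0^T\|\mathbf P_1^T)$ be the Kullback-Leibler divergence of its transcript. If the false alarm probability is at most $\alpha$ and the missed detection probability is $\beta$, the standard testing inequalities give

$$(1-\alpha)\log(1/\beta)\le D_T+\log2,\qquad \text{total error}\ge\tfrac12e^{-D_T}.\tag{1}$$

For a sequence of models indexed by $n$, let $g_p^*(\alpha)$, $g_d^*(\alpha)$, and $g_f^*(\alpha)$ be the values of $\liminf n^{-1}\log\beta$ for optimal strategies in the star, the daisy chain, and the unrestricted feedback architecture, respectively.

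We use the variational inequality

$$\mathbf E_Qf\le D(Q\|P)+\log\mathbf E_Pe^f .\tag{2}$$

For a standard Gaussian vector $w$ and a symmetric $A$ with $\|A\|\le1/4$, we have $\log\mathbf E\exp(a^Tw+w^TAw-\operatorname{tr}A)\le|a|^2+2\|A\|_F^2$. Hence, whenever $\|A\|\le C$,

$$\big|\mathbf E_Q[a^Tw+w^TAw-\operatorname{tr}A]\big|\le C\big(D(Q\|\mathcal N(0,I))+|a|^2+\|A\|_F^2\big).\tag{3}$$

Finally, let $\nu_k=\mathcal N(ka,\Gamma_k)$ with $I\preceq\Gamma_k\preceq\kappa I$. For $0\le f\le1$,

$$\mathbf E_{\nu_1}f\le(\mathbf E_{\nu_0}f)^{1/(2\kappa+1)}\exp\{C(|a|^2+\|\Gamma_1-\Gamma_0\|_F^2)\}.\tag{4}$$

This is Hölder's inequality with exponent $q=1+1/(2\kappa)$. After simultaneous diagonalization, a coordinate with laws $\mathcal N(0,1)$ and $\mathcal N(u,\lambda)$ contributes the factor $\lambda^{(1-q)/2}s^{-1/2}e^{q(q-1)u^2/(2s)}$ to $\mathbf E_{\nu_0}(d\nu_1/d\nu_0)^q$, where $s=q+(1-q)\lambda\ge1/2$. The logarithm of this factor is at most $C(u^2+(\lambda-1)^2)$.

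## III. AT MOST A CONSTANT GAIN BEYOND THE DAISY CHAIN

Our main result states that one broadcast captures the benefit of arbitrary feedback, up to a constant factor in the exponent.

**Theorem III.1.** *Suppose that Assumption II.1 holds, and let $b\ge1$.*

*(a) Every strategy with unrestricted feedback satisfies $D_T\le C(\Lambda+\Psi_b)$.*

*(b) Some daisy chain strategy has total error at most $4e^{-c(\Lambda+\Psi_b)}$.*

The corresponding result for the star is the following. Its two parts match when $b=1$.

**Theorem III.2.** *Suppose that Assumption II.1 holds, and let $b\ge1$.*

*(a) Every star strategy satisfies $D_T\le C(\Lambda+\Theta_{2^b-1})$.*

*(b) Some star strategy has total error at most $2e^{-c(\Lambda+\Theta_b)}$.*

Together with (1), the theorems give the error exponents.

**Corollary III.3.** *Consider a sequence of models satisfying Assumption II.1 with a common $\kappa$, and let $\phi=\limsup(\Lambda+\Psi_b)/n$. For every $\alpha\in(0,1)$,*

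$$-\frac{C\phi}{1-\alpha}\le g_f^*(\alpha)\le g_d^*(\alpha)\le-c\phi .$$

*For $b=1$, the same outer bounds hold for $g_p^*(\alpha)$, with $\Theta_1$ in place of $\Psi_1$. For fixed positive priors, the Bayesian exponents satisfy these bounds without the factor $1-\alpha$.*

We prove the two converses first, and then give the constructions.

### A. An Inequality for Rectangles

We need a lower bound on the probability of a rectangle when correlations between sensors are introduced.

Fix a rectangle $F=\prod_iF_i$ of positive measure, and let $p_i$ be the probability of $F_i$ under $\mathcal N(0,2I)$. Let $Z$ be a standard Brownian motion on $[0,2]$ conditioned on $Z(2)\in F$. Let $h_i(t,x)$ be the probability of $F_i$ under $\mathcal N(x,(2-t)I)$. For $0\le t\le1$, set

$$v_i(t)=\nabla\log h_i(t,Z_i(t)),\qquad K_i(t)=\nabla^2\log h_i(t,Z_i(t)).$$

The process $v_i$ is the Föllmer drift [16], [17]. It is the square integrable martingale

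$$v_i(t)=\mathbf E[Z_i(2)-Z_i(1)\mid Z_i(s),\,s\le t].\tag{5}$$

By Doob's transform and Itô's formula, there is a standard Brownian motion $W_i$ with

$$dZ_i=dW_i+v_i\,dt,\qquad dv_i=K_i\,dW_i,\tag{6}$$

$$\mathbf E\log h_i(1,Z_i(1))=\log p_i+\tfrac12\int_0^1\mathbf E|v_i|^2dt.\tag{7}$$

Write $v_0=v(0)=\mathbf EZ(2)/2$. For a block diagonal $S\succeq0$, let $q_S=\int_0^1\mathbf E\,v^TSv\,dt$. This quantity depends only on the laws of the individual $v_i$, and $q_S\ge v_0^TSv_0$.

**Lemma III.4.** *Let $A$ be symmetric, with zero diagonal blocks and $\|A\|\le1$. Let $S$ be block diagonal with blocks $S_i\succeq(A^2)_{ii}$. For $|\epsilon|\le1/2$, the measures $P^\epsilon=\mathcal N(0,2I+\epsilon A)$ satisfy*

$$\log\frac{P^\epsilon(F)}{P^0(F)}\ge\frac\epsilon2v_0^TAv_0-\epsilon^2|Av_0|^2-2\epsilon^2q_S .$$

*Proof:* The equation for $Z_i$ in (6) has a smooth drift, so its solutions are pathwise unique. It has a weak solution on $[0,1]$, and therefore a strong one. We drive these equations by a Brownian motion $W$ with covariance $\Sigma=I+\epsilon A$. Each $W_i$ is still standard. Hence each $Z_i$ keeps its law, and (6) and (7) remain valid.

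Adding an adapted drift $v$ to $W$ gives a process whose divergence from $W$ is at most $\frac12\int_0^1\mathbf E\,v^T\Sigma^{-1}v\,dt$ [16]. Also, $P^\epsilon(F)$ is the mean of $\prod_ih_i(1,\cdot)$ under $\mathcal N(0,\Sigma)$. Applying (2) to the law of $Z(1)$, and then (7), we obtain

$$\log\frac{P^\epsilon(F)}{P^0(F)}\ge\frac12\int_0^1\mathbf E\,v^T(I-\Sigma^{-1})v\,dt\ge\int_0^1\mathbf E\Big[\frac\epsilon2v^TAv-\epsilon^2|Av|^2\Big]dt.\tag{8}$$

The second inequality uses $I-\Sigma^{-1}=\epsilon A-\epsilon^2A\Sigma^{-1}A$ and $\|\Sigma^{-1}\|\le2$.

Let $K$ be the symmetric block diagonal matrix with blocks $K_i$. For symmetric $M$,

$$\mathbf E\,v(t)^TMv(t)=v_0^TMv_0+\int_0^t\mathbf E\operatorname{tr}(KMK\Sigma)\,ds.$$

For $M=S$, the trace equals $\operatorname{tr}(KSK)$. For $M=A^2$, it is at most $\frac32\operatorname{tr}(KSK)$. For $M=A$, it equals $\epsilon\operatorname{tr}(KAKA)$, because $KAK$ has zero diagonal blocks. Moreover, $|\operatorname{tr}(KAKA)|\le\|AK\|_F^2\le\operatorname{tr}(KSK)$. Therefore, at each time,

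$$|\mathbf E\,v^TAv-v_0^TAv_0|\le|\epsilon|\,\mathbf E\,v^TSv,\qquad \mathbf E|Av|^2\le|Av_0|^2+\tfrac32\mathbf E\,v^TSv .$$

Substitution in (8) completes the proof. ∎

We now bring in the bit budget.

**Lemma III.5.** *Let $T$ be the transcript of a $b$-bit feedback strategy applied to a standard Gaussian vector $w$, and let $\mu=\mathbf E[w\mid T]$. Let $A$ be as in Lemma III.4, and let $\psi$ be the sum over $i$ of the $b$ largest eigenvalues of $(A^2)_{ii}$. If $Q$ is a distribution on transcripts with divergence $D$ from the law of $T$, then*

$$|\mathbf E_Q\,\mu^TA\mu|\le C(D+\psi).$$

*Proof:* Realize $\sqrt2\,w$ as the endpoint $Z(2)$ of a Brownian motion. Each transcript specifies a rectangle, for which $v_0=\mu/\sqrt2$. Take $S_i=(A^2)_{ii}$, and set

$$x=\mathbf E_Q|Av_0|^2,\qquad y=\mathbf E_Qq_S .$$

We first bound $y$. Let $\lambda_i\le1$ be the $b$th largest eigenvalue of $S_i$, or zero if $d_i<b$. Let $S^+$ have as blocks the positive parts of $S_i-\lambda_iI$. Then $\psi=b\sum_i\lambda_i+\operatorname{tr}S^+$. With $\zeta=Z(2)-Z(1)$, equations (5) and (7) and the bound $h_i\le1$ give

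$$q_S\le2\sum_i\lambda_i\log(1/p_i)+\mathbf E[\zeta^TS^+\zeta\mid T].$$

Since the $w_i$ are independent, $p_i$ is the product of the conditional probabilities of the bits sent by sensor $i$. Each bit has entropy at most $\log2$ under $Q$. Thus $\mathbf E_Q\log(1/p_i)\le b\log2+D_i$, where $D_i\ge0$ collects the terms belonging to sensor $i$ in the chain rule for $D$.

Reweighting the transcripts by $Q$ gives $\zeta$ a law with divergence at most $D$ from $\mathcal N(0,I)$. Using (3) and $\|S^+\|_F^2\le\operatorname{tr}S^+$, we conclude that

$$y\le C(D+\psi).\tag{9}$$

Next, (2) gives $\mathbf E_Q\log(P^\epsilon(F)/P^0(F))\le D$. By Lemma III.4,

$$\frac\epsilon2\mathbf E_Q\,v_0^TAv_0\le D+\epsilon^2\mathbf E_Q|Av_0|^2+2\epsilon^2y .\tag{10}$$

To bound $x$, we apply the same inequality to $A'=A^2-S$. This matrix has zero diagonal blocks and norm at most one, and $(A'^2)_{ii}\preceq(A^4)_{ii}\preceq S_i$. Also, $\mathbf E_Q|A'v_0|^2\le2x+2y$. With $\epsilon=1/8$ we get

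$$x-y\le\mathbf E_Q\,v_0^TA'v_0\le16D+\tfrac12x+y ,$$

so $x\le32D+4y$. Taking $\epsilon=\pm1/2$ in (10) and using (9) proves the lemma. ∎

### B. Proof of Theorems III.1(a) and III.2(a)

For $t\in[0,1]$, let $\mathbf P_t=\mathcal N(tm,\Sigma_0+tR)$ and $D(t)=D(\mathbf P_0^T\|\mathbf P_t^T)$. Under $\mathbf P_t$, write $X=V+w$, where $w$ is standard Gaussian and $V$ is an independent Gaussian vector.

The density of $\mathbf P_t$ evolves according to the operator $-m^T\nabla+\frac12\operatorname{tr}(R\nabla^2)$. Applying this operator to the density of $w$ gives

$$\frac d{dt}\log\mathbf P_t(T)=\mathbf E_t[s(w)\mid T],\qquad s(w)=m^Tw+\tfrac12(w^TRw-\operatorname{tr}R).$$

Let $Q$ be the law under which $T$ has distribution $\mathbf P_0^T$, while $(V,w)$ given $T$ is distributed as under $\mathbf P_t$. Then $Q$ has divergence $D(t)$ from $\mathbf P_t$, and $D'(t)=-\mathbf E_Qs(w)$. Applying (3) to the linear term and the diagonal blocks, we obtain

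$$D'(t)\le C(D(t)+\Lambda)+\tfrac12|\mathbf E_Q\,w^TR_ow| .\tag{11}$$

Now condition on $V$. The strategy becomes a strategy applied to $w$. Given also $T$, the $w_i$ are independent, because $T$ specifies a rectangle. Hence, with $\mu=\mathbf E_t[w\mid T,V]$,

$$\mathbf E_Q\,w^TR_ow=\mathbf E_Q\,\mu^TR_o\mu .$$

By the chain rule, the divergence of $Q$ from $\mathbf P_t$ conditioned on $V$ has mean at most $D(t)$. Lemma III.5, applied for each $V$ with $A=R_o/(2\kappa)$, bounds the last term of (11) by $C(D(t)+\Psi_b)$. Since $D(0)=0$, Gronwall's inequality gives $D(1)\le C(\Lambda+\Psi_b)$. This is Theorem III.1(a).

In the star, for fixed $V$, the vector $\mu_i$ depends only on the message of sensor $i$ and has mean zero under $\mathbf P_t$. Its values span a subspace of dimension at most $2^b-1$. Let $\Pi$ project onto these subspaces. Then

$$\mu^TR_o\mu=\mathbf E_t[w^T\Pi R_o\Pi w\mid T,V].$$

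Applying (3) for each $V$ bounds the last term of (11) by $C(D(t)+\Theta_{2^b-1})$. Gronwall's inequality gives Theorem III.2(a). ∎

### C. Two Concentration Lemmas

For a bit $Y_i$, define

$$B_i=-\log\sum_y\sqrt{\mathbf P_0(Y_i=y)\mathbf P_1(Y_i=y)},\qquad \tau_i=|\mathbf P_1(Y_i=1)-\mathbf P_0(Y_i=1)| .$$

These satisfy the usual inequality

$$e^{-2B_i}\le1-\tau_i^2 .\tag{12}$$

The next lemma lets us add the contributions of dependent sensors. For Gaussian vectors, the Hölder inequality (13) in its proof is known [19]. We derive it from an entropy inequality, by the duality of [20].

**Lemma III.6.** *Suppose that, under each hypothesis, $X=O+w$, where $w$ is standard Gaussian and $O$ is an $L$-Lipschitz function of an independent standard Gaussian vector. Let each bit $Y_i$ be formed from $X_i$, possibly with private randomization. Then some fusion rule has total error at most $2\exp(-\sum_iB_i/p)$, where $p=2\max(1,L^2)$.*

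*Proof:* Fix a hypothesis, and let $P$ be the law of $(O,w)$. Let $Q$ be another law, and let $P_i,Q_i$ be the corresponding laws of $X_i$. Talagrand's transportation inequality [21] couples $O\sim Q_O$ with $O'\sim P_O$ so that $\mathbf E|O-O'|^2\le2L^2D(Q_O\|P_O)$.

If a law has divergence $D$ from $\mathcal N(0,I)$, its mean has squared norm at most $2D$. Its translate by $u$ therefore has divergence at most $2D+|u|^2$. Joint convexity of divergence gives

$$D(Q_i\|P_i)\le2\,\mathbf E\,D(Q_{w_i|O}\|\mathcal N(0,I))+\mathbf E|O_i-O_i'|^2 .$$

Divergence from a product measure is superadditive, so $\sum_iD(Q_i\|P_i)\le pD(Q\|P)$. Take $dQ/dP$ proportional to $\prod_if_i(X_i)$, for bounded positive $f_i$, and apply (2) to each $p\log f_i$. This yields

$$\mathbf E\prod_if_i(X_i)\le\prod_i\big(\mathbf Ef_i(X_i)^p\big)^{1/p}.\tag{13}$$

By Jensen's inequality, (13) also holds for privately randomized $f_i$.

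Let $\ell=(2p)^{-1}\sum_i\log(\mathbf P_1(Y_i)/\mathbf P_0(Y_i))$. By (13), both $\mathbf E_0e^{\ell}$ and $\mathbf E_1e^{-\ell}$ are at most $\exp(-\sum_iB_i/p)$. The fusion center decides according to the sign of $\ell$. ∎

**Lemma III.7.** *Let $\xi\sim\mathcal N(0,\Gamma)$ with $I\preceq\Gamma\preceq\kappa I$. Let $Z$ have scalar coordinates $Z_j=a_j\xi_j+a_j'\operatorname{sgn}\xi_j$, where $|a_j|,|a_j'|\le1$. Then $\operatorname{Cov}Z\preceq CI$. For symmetric $A$ and $|\lambda|\,\|A\|\le c$,*

$$\log\mathbf E\exp\{\lambda(Z^TAZ-\mathbf EZ^TAZ)\}\le C\lambda^2\|A\|_F^2 .\tag{14}$$

*Proof:* Inequality (14) is the Hanson-Wright inequality in moment generating form. It is known for vectors with independent, centered, uniformly sub-Gaussian coordinates [22], and for centered $C$-Lipschitz images of a standard Gaussian vector [23]. We combine the two cases.

Write $\xi=V+w$ as before. Let $u=\mathbf E[Z\mid V]$, $e=Z-u$, and $\sigma_j^2=\operatorname{Var}(Z_j\mid V)$. Both $u_j$ and $\sigma_j^2$ are $C$-Lipschitz functions of $V_j$, and $u$ is centered. Given $V$, the $e_j$ are independent, centered, and uniformly sub-Gaussian. The covariance bound follows from the Gaussian Poincaré inequality. Next,

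$$Z^TAZ=u^TAu+\big(e^TAe-\mathbf E[e^TAe\mid V]\big)+\sum_jA_{jj}\sigma_j^2+2u^TAe .$$

After centering, the first two terms satisfy (14) by the cited results. The third is a $C\|A\|_F$-Lipschitz function of $V$, so Gaussian concentration applies. The fourth has moment generating function at most $\mathbf E\exp(C\lambda^2u^TA^2u)$. This is at most $\exp(C\lambda^2\|A\|_F^2)$, by the bound for the first term applied to $A^2$. Hölder's inequality combines the four estimates. ∎

### D. Proof of Theorem III.2(b)

We construct two strategies and use the better one.

*Local tests.* Each sensor reports the sign of the log-likelihood ratio $L_i$ of its own observation. Let $\Lambda_i=|m_i|^2+\|R_{ii}\|_F^2$. Write the geometric mean of the two densities of $X_i$ as $e^{-B}$ times a Gaussian density, with expectation $\mathbf E_*$.

Diagonalize so that the coordinates have laws $\mathcal N(0,1)$ and $\mathcal N(u_j,\lambda_j)$. Then

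$$B=\sum_j\Big[\frac{u_j^2}{4(1+\lambda_j)}+\frac12\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}}\Big],\qquad 
\operatorname{Var}_*L_i=\sum_j\Big[\frac{8\lambda_ju_j^2}{(1+\lambda_j)^3}+\frac{2(\lambda_j-1)^2}{(1+\lambda_j)^2}\Big].$$

Both quantities lie between $c\Lambda_i$ and $C\Lambda_i$. The $L^1$ and $L^2$ norms of a quadratic polynomial in Gaussian variables are comparable, by hypercontractivity. Hence

$$\tau_i=e^{-B}\mathbf E_*|\sinh(L_i/2)|\ge ce^{-B}\sqrt{\Lambda_i}.$$

We also have $\tau_i\ge1-e^{-B}$. Use the first bound for $B\le2$ and the second for $B>2$. Then (12) gives $B_i\ge c\Lambda_i$. By Lemma III.6, the total error is at most $2e^{-c\Lambda}$.

*A correlation test.* Let $\Pi$ attain $\Theta_b$. Let $\xi$ list the coordinates of the $\Pi_iX_i$ in orthonormal bases of the ranges of the $\Pi_i$. The sensors send $Y=\operatorname{sgn}\xi$. Let $\Gamma_k$ and $\rho_k$ be the covariance and correlation matrices of $\xi$ under $H_k$.

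Suppose first that $m=0$, and let $A=\mathbf E_1YY^T-\mathbf E_0YY^T$. By Lemma III.7, $\|A\|\le C$. The entries of $A$ are those of $\frac2\pi(\arcsin\rho_1-\arcsin\rho_0)$, taken entrywise, so $\|A\|_F\ge\frac2\pi\|\rho_1-\rho_0\|_F$. The two vectors of standard deviations of $\xi$ differ by at most $\sqrt\Lambda$ in norm. Therefore

$$\Theta_b\le\|\Gamma_1-\Gamma_0\|_F^2\le C(\|A\|_F^2+\Lambda).$$

The means of $Y^TAY$ under the two hypotheses differ by $\|A\|_F^2$. By (14), a threshold at the midpoint has both error probabilities at most $e^{-c\|A\|_F^2}$. For general $m$, we use the same test and apply (4). Its total error is at most $2e^{-c\Theta_b+C\Lambda}$.

The smaller of the two error bounds is at most any weighted geometric mean of them. A suitable choice of weights gives $2e^{-c(\Lambda+\Theta_b)}$. ∎

### E. Proof of Theorem III.1(b)

*Choice of the stages.* Let $\Pi$ attain $\Psi_b$. In a random split into a first stage $\mathcal A$ of size $\lfloor n/2\rfloor$ and a second stage $\mathcal B$, any ordered pair of distinct sensors lies in $\mathcal A\times\mathcal B$ with probability at least $1/4$. We can therefore fix a split with

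$$\sum_{j\in\mathcal A}\sum_{i\in\mathcal B}\|R_{ij}\Pi_j\|_F^2\ge\Psi_b/4 .\tag{15}$$

Let $\xi$ list the coordinates of $\Pi_jX_j$, $j\in\mathcal A$, as above. The first stage sends $U=\operatorname{sgn}\xi$. The covariances $\Gamma_k$ of $\xi$ satisfy $\|\Gamma_1-\Gamma_0\|_F^2\le\Lambda+\Theta_b$.

Under $H_k$, Gaussian regression gives

$$X_{\mathcal B}=a_k+G_k\xi+N_k ,$$

where $a_0=0$, $|a_1|\le C|m|$, and $\|G_k\|\le\kappa$. The vector $N_k$ is centered Gaussian, is independent of $\xi$, and has covariance between $I$ and $\kappa I$.

Let $\Delta=G_1-G_0$. The cross-covariances of $X_{\mathcal B}$ and $\xi$ differ by $\Delta\Gamma_1+G_0(\Gamma_1-\Gamma_0)$. By (15),

$$\|\Delta\|_F^2\ge c\Psi_b-C(\Lambda+\Theta_b).\tag{16}$$

Until the last step, we modify $H_1$ by giving $\xi$ its null law $\mathcal N(0,\Gamma_0)$, keeping the conditional law of $X_{\mathcal B}$ given $\xi$. Let $\mu=\mathbf E[\xi\mid U]$. Given $U$, the means of $X_{\mathcal B}$ under the two hypotheses differ by

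$$\delta=a_1+\Delta\mu .$$

Each second-stage sensor can compute its block $\delta_i$ from the broadcast.

*The mean difference is large.* Let $U'$ have coordinates $\theta\sqrt{\pi(\Gamma_0)_{jj}/2}\,U_j$, for a small constant $\theta>0$. Then $\mathbf E[\xi U'^T]=\theta\Gamma_0$. Define

$$J=|\Delta\xi|^2-|\Delta(\xi-U')|^2=2(\Delta\xi)^T\Delta U'-|\Delta U'|^2 .$$

We have $\mathbf E[J\mid U]\le|\Delta\mu|^2$, and $\mathbf EJ\ge(2\theta-C\theta^2)\|\Delta\|_F^2\ge\theta\|\Delta\|_F^2$. Lemma III.7 applies to both quadratic forms in $J$, and $\|\Delta^T\Delta\|_F\le C\|\Delta\|_F$. By the Jensen and Cauchy-Schwarz inequalities, for $0\le\lambda\le c$,

$$\mathbf Ee^{-\lambda|\Delta\mu|^2}\le\mathbf Ee^{-\lambda J}\le e^{-\lambda\theta\|\Delta\|_F^2/2}.\tag{17}$$

*The second-stage rules.* Fix the value of $U$, and let all probabilities in this step be conditional on it. The vector $\xi$ is now a Gaussian restricted to an orthant. By Caffarelli's contraction theorem [24], it is a $\sqrt\kappa$-Lipschitz image of a standard Gaussian vector. Thus $X_{\mathcal B}$ satisfies the hypothesis of Lemma III.6 with $L\le C$.

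Let $\Delta_i$ be the block row of $\Delta$ belonging to sensor $i$. We claim that, for every sufficiently small $\eta>0$, this sensor can form one bit with

$$B_i\ge c\eta^2|\delta_i|^2-C\eta^4\|\Delta_i\|_F^2 ,\tag{18}$$

where the constants do not depend on $\eta$.

The claim is trivial if $\delta_i=0$. Otherwise, let $e=\delta_i/|\delta_i|$ and $z=e^T(X_i-\mathbf E_0X_i)$. Under $H_k$, the variable $z$ equals $k|\delta_i|+o_k$ plus an independent centered Gaussian of variance at most $\kappa$. Here $o_k=e^T(G_k)_i(\xi-\mu)$ is centered and uniformly sub-Gaussian, and

$$\mathbf E(o_1-o_0)^2\le\kappa\|\Delta_i\|_F^2 .$$

If $|\delta_i|\ge1/\eta$, the sensor compares $z$ with $|\delta_i|/2$. Then $1-\tau_i\le2e^{-c|\delta_i|^2}$, and (12) gives $B_i\ge c|\delta_i|^2$. This implies (18).

If $|\delta_i|<1/\eta$, let $\chi_k=\mathbf E\exp(\mathrm i\eta o_k)$, where $\mathrm i=\sqrt{-1}$. The derivative of $x\mapsto\exp(\mathrm i\eta x)-\mathrm i\eta x$ has modulus at most $\eta^2|x|$. Since the $o_k$ are centered,

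$$|\chi_k-1|\le C\eta^2,\qquad|\chi_1-\chi_0|\le C\eta^2\|\Delta_i\|_F .$$

The arguments $\varphi_k$ of $\chi_k$ consequently satisfy $|\varphi_k|\le C\eta^2$ and $|\varphi_1-\varphi_0|\le C\eta^2\|\Delta_i\|_F$.

The sensor sends 1 with probability $(1+\sin(\eta z-\varphi_0))/2$. The independent Gaussian term changes only the modulus of the characteristic function. So the sine has mean zero under $H_0$. Under $H_1$, its mean is $r\sin(\eta|\delta_i|+\varphi_1-\varphi_0)$, with $r\ge1/2$. For small $\eta$, this angle has absolute value at most $\pi/2$. Thus

$$\tau_i\ge c\big(\eta|\delta_i|-C\eta^2\|\Delta_i\|_F\big)_+ .$$

Now (18) follows from (12) and the inequality $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$.

*The final decision.* Apply Lemma III.6 for each value of $U$, using (18) and $|\delta|^2\ge|\Delta\mu|^2/2-C|m|^2$. The vector $U$ has the same law under both hypotheses, so we can average over it using (17). The total error is at most

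$$2\exp\{-(c\eta^2-C\eta^4)\|\Delta\|_F^2+C|m|^2\}.$$

Fix $\eta$ to be a sufficiently small constant. Restore the true law of $\xi$ under $H_1$ by applying (4) to the conditional missed detection probability given $\xi$. By (16), the resulting total error is at most

$$4\exp\{-c\Psi_b+C(\Lambda+\Theta_b)\}.$$

The daisy chain can also run the star strategy of Theorem III.2(b). A weighted geometric mean of the two bounds shows that the better strategy has total error at most $4e^{-c(\Lambda+\Psi_b)}$. ∎

## IV. THE GAIN FROM SHARING

We now compare the daisy chain with the star. The possible gain is governed by the dimension of the individual observations.

**Theorem IV.1.** *(a) Consider a sequence of models satisfying Assumption II.1, with all $d_i\le d$. Then*

$$|g_f^*(\alpha)|\le\frac{C\lceil d/b\rceil}{1-\alpha}\,|g_p^*(\alpha)| .$$

*(b) For every $d$, there is such a sequence, with $\kappa=8$, for which*

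$$|g_d^*(\alpha)|\ge c,\qquad|g_p^*(\alpha)|\le\frac{C2^b}{(1-\alpha)d}.$$

*(c) For every even $n$, there is a model with $\kappa=8$ and $d_i\le n/2$ in which a one-bit daisy chain has total error at most $4e^{-cn}$, while every $b$-bit star has total error at least $\frac12e^{-C2^b}$.*

*Proof:* For (a), take the split in (15). Divide the coordinates of each second-stage sensor into at most $\lceil d/b\rceil$ groups of size at most $b$, and retain the group that contributes most to (15). Counting both $R_{ij}$ and $R_{ji}$, we get $\Psi_b\le2\lceil d/b\rceil\Theta_b$. The claim follows from Theorems III.1(a) and III.2(b).

For (c), let $n=2d$, and let $s$ be a standard Gaussian waveform in $\mathbb R^d$. Sensor $j\le d$ observes the sample $s_j$. Sensor $i>d$ observes $w_i$ under $H_0$ and $s/\sqrt d+w_i$ under $H_1$, where the $w_i$ are independent standard Gaussian vectors. The second half of the sensors thus listen for a faint echo of a waveform sampled by the first half.

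The null covariance is $I$. The eigenvalues of the alternative covariance belong to $\{1,(3\pm\sqrt5)/2\}$. After multiplying the observations by $\sqrt3$, Assumption II.1 holds with $\kappa=8$. With $e_j$ denoting a standard basis vector, the nonzero blocks of $R$ are

$$R_{ij}=R_{ji}^T=\frac{3e_j}{\sqrt d}\quad(j\le d<i),\qquad R_{ii'}=\frac{3I}{d}\quad(i,i'>d).$$

It follows that $\Lambda=9$ and $\Theta_r\le27r$ for every $r$. Retaining only the scalar sensors gives $\Psi_1\ge9d$. Part (c) now follows from Theorems III.1(b) and III.2(a), and (1).

For (b), fix $d$ and take $n/(2d)$ independent copies of this model. The quantities $\Lambda$, $\Psi_b$, and $\Theta_r$ add over copies, and the same results apply. ∎

## V. DISCUSSION, EXTENSIONS, AND OPEN PROBLEMS

For well-conditioned Gaussian models, the conclusion of [1] can fail by an arbitrarily large factor. Yet the architecture proposed there is within a constant factor of optimal, in the exponent, among all feedback architectures with the same bit budget per sensor. With binary messages, the gain over the star is of order $(\Lambda+\Psi_1)/(\Lambda+\Theta_1)$.

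The gain is bounded in two familiar cases. One is that of scalar observations, by Theorem IV.1(a). The other is a known signal in correlated noise, where $\Sigma_0=\Sigma_1$ and hence $\Psi_b=0$. Under Assumption II.1, a large gain requires high-dimensional observations whose cross-correlations differ between the hypotheses.

Several questions remain. We have not optimized the constants, and our results do not say when feedback gives a strict but bounded improvement over the daisy chain. For independent observations, the exact results of [1], [5] are sharper.

For $b>1$, the two quantities in Theorem III.2 may differ, by a factor of at most $4^b$. We expect that $\Theta_b$ gives the correct order for the star uniformly in $b$, but have not proved this.

Finally, both the converse and the constructions use Assumption II.1. It is open whether one broadcast remains sufficient for nearly singular covariance matrices, or for non-Gaussian random fields with pairwise interactions.
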